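# Removing a Few Adversarial Label Flips per Client: Quasi-Polynomial Federated Learning of Linear Classifiers under Bounded Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider federated classification in which each client holds $n$ examples with i.i.d. features, and an adversary flips at most $k$ of that client's labels. A Mixture of Wasserstein Balls ambiguity set imposes such local budgets, whereas one ball around the pooled data limits only the total number of flips. Under a pooled budget, every learner has worst-case error $\Omega(k/n)$. Under local budgets with $n\ge 2k+1$, we show that the error tends to zero as the number of clients grows, and we determine the exponent of the rate.

Our main result is computational. Suppose that each client's distribution is at most $\Lambda$ times the mixture of all clients' distributions. Then any linear classifier on $\mathbb R^d$ can be learned properly to error $\epsilon$ with $(\Lambda d/\epsilon)^{O(k^2\log^2 d)}$ clients and time. No margin is needed, and the mixture is arbitrary. The factor $k^2$ improves to $k$ when $n\ge3k$. The bound on heterogeneity can be dropped if clients can draw quasi-polynomially many unlabeled points of their own. Finally, for $n\le 8k$ and $k$ up to order $(\log d/\log\log d)^2$, statistical-query learners need $d^{\Omega(\sqrt k/\log k)}$ queries or inverse tolerance.

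## 1 Introduction

A fault classifier trained across many industrial sites inherits the labeling mistakes of every site. These mistakes need not be random. An operator may err on exactly the cases that matter most, and the server cannot audit the records. What a site can plausibly promise is that only a few of its own labels are wrong.

Ibrahim et al. (2025) encode such promises in the Mixture of Wasserstein Balls (MoWB), an ambiguity set with one transportation budget per client. They use it to train a federated distributionally robust support vector machine (FDR-SVM). They suggest that separate budgets can do better than one pooled budget, and they report small empirical gains, including in an experiment with flipped labels. They prove no separation.

We ask what separate budgets are worth. For label noise, they turn an irreducible error into one that can be removed. The FDR-SVM does not remove it, and exhaustive search does so in time exponential in the dimension. We give an algorithm that removes it in quasi-polynomial time when $k$ is at most polylogarithmic.

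**Contributions.** Each client has $n$ examples with i.i.d. features in $\mathbb R^d$, and the correct labels come from a halfspace.

1. With at most $k$ flips per client and $n\ge2k+1$, the optimal error from $G$ clients decays as $G^{-1/(2k+1)}$, up to a logarithm, for fixed $d,n,k$. This holds under arbitrary heterogeneity. A pooled budget leaves error $\Omega(k/n)$ for every $G$ (Theorem 1).

2. We learn a halfspace of error $\epsilon$ with $(\Lambda d/\epsilon)^{O(k^2\log^2d)}$ clients and time, already at the threshold $n=2k+1$. This requires either heterogeneity bounded by $\Lambda$ or a quasi-polynomial supply of local unlabeled data (Theorem 2).

3. Suppose only that the expected number of flips, given a client's features, is at most $\eta n$. For identical clients, or with local unlabeled data, we obtain a randomized classifier of error $2\eta+\epsilon$ in time $(1/\epsilon)^{O(n\log^2d)}$ (Theorem 3).

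4. For $n\le8k$ and $k$ up to order $(\log d/\log\log d)^2$, we prove a statistical-query lower bound of $d^{\Omega(\sqrt k/\log k)}$. In that model, which contains our algorithm, the exponent must grow with $k$ (Theorem 4).

## 2 Background and Prior Work

**Distributionally Robust Federated Learning.** If features are unrestricted and labels cannot be transported, the worst-case hinge risk over a Wasserstein ball equals the empirical risk plus a norm penalty (Shafieezadeh-Abadeh et al., 2019). The MoWB objective then coincides with that of a pooled ball. This is why we look to label noise for a separation. Later work adds uncertain client weights (Liu et al., 2026) and private multiclass training (Hernandez et al., 2026).

**Halfspaces with Label Noise.** A pooled budget is adversarial label noise, whose optimal error is proportional to the noise rate; see Blanc (2026) for sharp constants. The classical distribution-free polynomial-time guarantee loses a further factor of about $d$ (Kearns and Li, 1993), and constant factors are hard under average-case assumptions (Daniely, 2016). Convex surrogates fail even under random noise (Long and Servedio, 2010). Massart noise bounds the flip probability of every point by $\eta<1/2$ and admits polynomial-time error $\eta+\epsilon$ (Diakonikolas et al., 2019, 2021). Local budgets give no such pointwise bound, because a rare feature vector can be mislabeled almost every time it occurs.

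**Structured Noise.** The closest work is that of Arora and Ge (2011). They introduced batches with a bounded number of errors and learned parities from them by linearization. We are not aware of an earlier analogue for halfspaces. Learning from untrusted batches (Qiao and Valiant, 2018) allows whole batches to be corrupt and gives error bounds that grow with the corruption.

In our model, the majority vote of $2k+1$ signed predictions is always correct, so learners for functions of several halfspaces are natural tools. These run in quasi-polynomial time given an inverse-polynomial margin (Klivans and Servedio, 2008). Without a margin, Alman et al. (2026) obtain time $2^{\sqrt d(\log d)^{O(m)}}$ for $m$ halfspaces. We get an exponentially better dependence on $d$ by using the independence of the points within a client.

**Borrowed Techniques.** We use the polynomials of Newman (1964), which Beigel et al. (1995) applied to combinations of threshold functions. We repeatedly apply a Forster transform and set aside the points already classified, following Diakonikolas et al. (2021). Reweighting by squares appears in Barak et al. (2017) and, for noisy halfspaces, in Diakonikolas et al. (2020). The idea that excluding one labeling of every tuple helps to decode single points goes back to bounded-query complexity (Amir et al., 2003). Our lower bound adapts the embedding of parities used by Daniely (2016).

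## 3 Problem Setting

Clients are independent and identically distributed. Client $g$ receives a distribution $\mathbb P_g$ on $\mathbb R^d$, drawn from an unknown population, and then features $x_1,\dots,x_n$ drawn i.i.d. from $\mathbb P_g$. The mixture is $\bar{\mathbb P}=\mathbb E\,\mathbb P_g$. We take $d\ge2$ unless stated otherwise.

The correct label of $x$ is $h^*(x)=\operatorname{sign}\langle w^*,x\rangle$. We assume that the hyperplane $\langle w^*,x\rangle=0$ has $\bar{\mathbb P}$-measure zero. An offset can be absorbed into a constant coordinate. The recorded labels $y=(y_1,\dots,y_n)$ are chosen by an arbitrary randomized rule that sees $w^*$, $\mathbb P_g$ and all $n$ feature vectors of the client.

The *error* of a classifier is the probability that it disagrees with $h^*$ on a new point from a new client. Features are taken as recorded. Running times refer to rational features and omit a factor polynomial in their bit length.

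**Assumption 1 (Local Budget).** For a known integer $k\ge1$, every client has at most $k$ indices with $y_i\ne h^*(x_i)$.

The algorithm also needs unlabeled points that resemble a client's data.

**Assumption 2 (Reference Distribution).** One of the following holds.

- **(a)** $\mathbb P_g\le\Lambda\bar{\mathbb P}$ as measures, for a known $\Lambda\ge1$. We then set $\mathbb U_g=\bar{\mathbb P}$.
- **(b)** Each client can draw further independent unlabeled points from $\mathbb P_g$. We then set $\mathbb U_g=\mathbb P_g$ and $\Lambda=1$.

In case (a), draws from $\mathbb U_g$ are feature vectors of other clients, so no extra data are needed. This case covers $\Lambda$ equally frequent client types, even if their supports are disjoint and nobody knows which client has which type. Case (b) allows arbitrary heterogeneity. In both cases,
$$\mathbb E[\mathbb P_g\mid\mathbb U_g]=\mathbb U_g,\qquad \mathbb P_g\le\Lambda\mathbb U_g.\tag{1}$$

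## 4 Local Label Budgets

### 4.1 Relation to the MoWB Ambiguity Set

The MoWB mixes one distribution from each client's type-1 Wasserstein ball. That ball is centered at the client's recorded sample and uses the cost $\|x-x'\|+\kappa\mathbf 1\{y\ne y'\}$.

**Proposition 1 (Radii and Budgets).** Let $\|w^*\|_*=1$ and $\gamma>0$. If a client's ball of radius $\varepsilon$ contains a distribution supported on $\{(x,y):y\langle w^*,x\rangle\ge\gamma\}$, then the client has at most $n\varepsilon/\min\{\kappa,\gamma\}$ wrong labels. Conversely, under Assumption 1, the ball of radius $\kappa k/n$ contains the correctly labeled sample. For a pooled ball, the same statements hold with $nG$ in place of $n$ and with the total number of wrong labels.

*Proof.* See Appendix B.1.

The FDR-SVM minimizes the worst-case hinge risk over the MoWB. It can fail completely under Assumption 1, for the reason identified by Long and Servedio (2010).

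**Proposition 2 (Failure of the FDR-SVM).** For every $n$ there is an instance with $d=k=1$ and identical clients that has the following property. With probability tending to one as $G\to\infty$, every equally weighted FDR-SVM solution $w$ satisfies $h^*(x)\,wx\le0$ on the whole support, whatever the radii and $\kappa$.

*Proof.* See Appendix B.2.

### 4.2 Out-of-Sample Error

**Theorem 1 (Local versus Pooled Budgets).** Consider $G$ clients, and put $v=d\log(nG)/G$.

1. Suppose Assumption 1 holds and $n\ge2k+1$. With probability at least $0.99$, every halfspace that disagrees with at most $k$ recorded labels at each client has error
$$O\Big(\frac kn\,v^{1/(2k+1)}+v\Big).$$
2. Under the same conditions, every learner has expected error at least $\frac{k}{8n}G^{-1/(2k+1)}$ on some instance. If $n\le2k$, every learner has expected error at least $1/2$ on some instance.
3. Suppose $k\le n$ and the adversary may instead place $kG$ flips anywhere in the pooled data. Then every learner has expected error at least $k/(4n)$ on some instance, for every $G$.

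The lower bounds hold for identical clients with a known feature distribution.

*Proof.* See Appendix B.3.

## 5 Solution Algorithm

Part 1 of Theorem 1 involves a nonconvex constraint, and enumerating the halfspaces on the sample takes time $(nG)^{O(d)}$. We instead build a cascade of stages. Each stage labels a small share of the remaining points almost perfectly.

### 5.1 Labeling Stages

Let $n\ge2k+1$. We may assume $n\le3k$, since clients can ignore further examples. For a rational $\epsilon\in(0,1/2]$, set
$$\delta=\frac\epsilon5,\quad J=\lceil\log_24d\rceil,\quad \ell=\Big\lceil\frac n{n-2k}\log_2\frac{2\Lambda}\delta\Big\rceil,\quad D=4n\ell J.$$
Define
$$a(t)=\prod_{j=0}^{J-1}\big(t(t+2^{-j})\big)^{2\ell},\qquad q(t)=a(t)+a(-t).$$
The polynomial $a$ is a square, and $a(-t)$ is much smaller than $a(t)$ on $[2^{-J},1]$. We therefore read $a(ut)$ as a vote for the label $u$, and $q(t)$ as the total weight of both votes.

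A *pseudo-expectation* is a linear functional $L$ on polynomials in $w\in\mathbb R^d$ of degree at most $D$, such that $L[f^2]\ge0$ whenever $\deg f\le D/2$. We do not normalize it. A *stage* is a triple $(V,A,L)$. Here $V\subseteq\mathbb R^d$ is a subspace, $A:V\to\mathbb R^d$ is an injective linear map, and $L$ is a pseudo-expectation with $|L[w^\alpha]|\le2$ for every monomial $w^\alpha$.

For stage $t$, a client draws a *context* $c_t$ consisting of $n-1$ new points from $\mathbb U_g$. Every point starts out *active* and passes through the stages in order, using its own random coins. In particular, the points of $c_t$ pass through stages $1,\dots,t-1$. At stage $t$, a point $x$ defines the linear form
$$m_x(w)=\begin{cases}\langle w,Ax\rangle/\|Ax\|_1&\text{if $x$ is active and }0\ne x\in V,\\0&\text{otherwise.}\end{cases}$$
It receives the label $u\in\{\pm1\}$, and becomes inactive, with probability
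$$2^{-D-1}\,L\Big[a(u\,m_x)\prod_{x'\in c_t}q(m_{x'})\Big].\tag{2}$$
By Lemma 1 in Appendix A, these two probabilities are nonnegative and sum to at most one. Since $a(0)=0$, no point is labeled twice. A point that is still active after the last stage receives the label $+1$.

In case (a), the contexts can be stored with the cascade, which gives a single global classifier. In case (b), each client supplies its own contexts.

### 5.2 Training a Stage

Fix the earlier stages and a pair $(V,A)$. A new client computes two polynomials in $w$:
$$K_g=\sum_{\substack{u\in\{\pm1\}^n\\ \operatorname{dist}(u,y)\le k}}\ \prod_{i=1}^na(-u_im_{x_i}),\qquad Z_g=q(m_{x_1})\prod_{x'\in c_t}q(m_{x'}).\tag{3}$$
Here $\operatorname{dist}$ is Hamming distance. Let $K=\mathbb EK_g$ and $Z=\mathbb EZ_g$.

The sum in (3) includes the correct label vector. Because a client's points are independent, $K$ therefore controls the $n$th *power* of the weight of wrong votes. The next proposition takes the $n$th root, and this step removes the error floor.

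**Proposition 3 (Accuracy of a Stage).** Under Assumptions 1 and 2, there is a polynomial $W$ with the following properties for every admissible $L$. A new point is labeled at this stage with probability $2^{-D-1}L[Z]$, and is labeled wrongly with probability $2^{-D-1}L[W]$. Moreover,
$$n\delta^{n-1}L[W]\le L[K]+(n-1)\delta^nL[Z].$$

*Proof.* See Appendix B.4.

On the other hand, no vector $u$ in (3) is wrong in every coordinate. This makes $K$ small at the true classifier. Call $(V,A)$ *well scaled* if there is a Euclidean unit vector $\hat w$ such that $h^*(x)m_x(\hat w)\ge0$ for all $x$ and, for a new point $x$,
$$\Pr\Big[|m_x(\hat w)|\ge\frac1{2d}\Big]\ge\frac\delta{8d}.$$
Put $z_0=(\delta/8d)^n2^{-JD}$.

**Proposition 4 (Feasibility).** Under Assumptions 1 and 2, if $(V,A)$ is well scaled, then $Z(\hat w)\ge z_0$ and $K(\hat w)\le\delta^nZ(\hat w)$.

*Proof.* See Appendix B.5.

Set $\lambda=\sigma=\delta^n$. Given averages $\hat K$ and $\hat Z$ of the clients' polynomials, the server seeks a pseudo-expectation satisfying
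$$|L[w^\alpha]|\le2\ \ \forall\alpha,\qquad L[\hat Z]\ge z_0/2,\qquad L[\hat K]\le(\lambda+\sigma)L[\hat Z].\tag{4}$$
This is a semidefinite feasibility problem. The client counts $G_1$ and $G_2$ below are specified in Lemma 2 and Appendix B.6.

> **Algorithm 1.** For $t=1,\dots,T$, where $T=\lceil3\cdot2^{D+1}/z_0\rceil+1$:
>
> 1. **Client update.** Each of $G_1$ new clients passes $x_1$ through the existing stages. If $x_1$ is still active, the client sends it without its label.
> 2. **Server update.** Compute $(V,A)$ from these points as in Lemma 2. Stop if this fails.
> 3. **Client update.** Each of $G_2$ new clients sends the coefficients of $K_g$ and $Z_g$.
> 4. **Server update.** Average them and solve (4). Stop if no solution is found. Otherwise append $(V,A,L)$ to the cascade.
>
> **Output:** the cascade.

**Convergence.** Every completed stage labels a definite share of the points. The algorithm can continue as long as the active share is at least $\delta$. These two facts give our main result.

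**Theorem 2 (Error and Time Complexity).** Suppose Assumptions 1 and 2 hold and $n\ge2k+1$. Put $\nu=k$ if $n\ge3k$, and $\nu=k^2$ otherwise. Let $\epsilon\in(0,1/2]$.

1. Algorithm 1 returns a randomized classifier with expected error at most $\epsilon$. The number of clients, the number of reference points and the running time are all at most
$$(\Lambda/\epsilon)^{O(\nu\log^2d)}.$$
2. With $(\Lambda d/\epsilon)^{O(\nu\log^2d)}$ of the same resources, one can compute a single halfspace whose error is at most $\epsilon$ with probability at least $0.9$.

*Proof.* See Appendix B.6.

**Remark 1.** The proof uses only that the set of vectors $u$ in (3) contains the correct label vector and excludes its negation. Thus, for $n\ge2$, Theorem 2 holds with $\nu=n^2$ whenever each client reports any such candidate set, chosen adversarially. One keeps all $n$ examples and replaces $n-2k$ by $1$.

### 5.3 Budgets That Hold on Average

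Independent random flips eventually violate a hard budget. The following assumption allows them.

**Assumption 3 (Average Budget).** For a known $\eta<1/2$, the expected number of wrong labels at a client, conditional on $\mathbb P_g$ and $x_1,\dots,x_n$, is at most $\eta n$.

For $n=1$ this is Massart noise. For larger $n$, it bounds the flip probability of an individual point only by $\eta n$, so Massart learners need not apply once $\eta n\ge1/2$.

**Theorem 3 (Average Budgets).** Suppose Assumption 3 holds, and Assumption 2 holds with $\Lambda=1$. For every $n\ge1$ and $\epsilon\in(0,1/2]$, a variant of Algorithm 1 returns a randomized classifier with expected error at most $2\eta+\epsilon$. It uses $(1/\epsilon)^{O(n\log^2d)}$ clients, reference points and time.

*Proof.* See Appendix B.7.

## 6 Computational Lower Bound

A *statistical query* (Kearns, 1998) is a function $f$ from one client's entire record to $[-1,1]$. It is answered by any number within a given tolerance of $\mathbb Ef$. We consider learners that may draw unlabeled features freely but access labels only through such queries. Algorithm 1 is of this kind, because labels enter only through estimates of the coefficients of $K$.

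**Theorem 4 (Query Lower Bound).** There is a constant $c>0$ with the following property. Suppose $k\ge2$, $2k+1\le n\le8k$ and $\sqrt k\log k\le c\log d$. Put $M=d^{c\sqrt k/\log k}$. Every learner that makes at most $M$ statistical queries, each of tolerance at least $1/M$, has expected error at least $0.4$ on some instance satisfying Assumption 1. The clients in this instance are identical, and their feature distribution is known.

*Proof.* See Appendix B.8.

For $k$ a small constant multiple of $(\log d/\log\log d)^2$, we have $M=d^{\Omega(\log d/(\log\log d)^2)}$. In this regime, Theorems 2 and 4 show that the statistical-query complexity is quasi-polynomial and not polynomial.

## 7 Conclusions

One label budget per client is qualitatively stronger than a pooled budget of the same total size. It makes a linear classifier identifiable under adversarial flips exactly when $n\ge2k+1$. Under Assumption 2 and for polylogarithmic $k$, it also permits quasi-polynomial learning without a margin.

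The results are theoretical. The algorithm needs very many clients, sends some feature vectors to the server, and has no privacy guarantee. We do not know whether polynomial time suffices for each fixed $k$. We also do not know whether Theorem 2 holds without Assumption 2, as Theorem 1 does.

## Appendix A: Preliminary Lemmas

Write $|f|_1$ for the sum of the absolute values of the coefficients of $f$. This norm is submultiplicative. Write $f\succeq0$ if $f$ is a sum of squares. Sums of squares of bounded degree form a closed convex cone, so the property is preserved by expectations. It is also preserved by products. Put $\theta=2^{-J}$ and $N=(d+1)^D$, which bounds the number of monomials.

**Lemma 1 (Voting Polynomials).**

1. For $|t|\le1$, we have $a(-|t|)\le9^{-\ell}q(t)+q(\theta)$.
2. The polynomial $q$ is even and increasing on $[0,\infty)$. Moreover, $q(\theta)\le4^{-\ell}q(2\theta)/(8d)$ and $q(2\theta)\ge\theta^{4\ell J}$.
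3. We have $|K_g|_1,|Z_g|_1\le2^D$. The two probabilities in (2) are nonnegative and sum to at most one.

*Proof.* The polynomial $a$ has nonnegative coefficients and is divisible by $t^{2\ell J}$, and $q$ is twice its even part. This gives monotonicity and $q(\theta)\le4^{-\ell J}q(2\theta)$. Part 2 follows from $\ell J\ge\ell+J-1$, from $4^{J-1}\ge4d^2\ge8d$, and from $a(t)\ge t^{4\ell J}$ for $t\ge0$.

For $t\in[\theta,1]$,
$$\frac{a(-t)}{a(t)}=\prod_{j=0}^{J-1}\Big(\frac{t-2^{-j}}{t+2^{-j}}\Big)^{2\ell}\le9^{-\ell}.$$
Indeed, every factor is at most one, and some $j$ has $2^{-j-1}\le t\le2^{-j}$. For $0\le t<\theta$, we have $a(-t)\le q(t)\le q(\theta)$. This proves part 1.

Finally, $|m_x|_1\le1$ implies $|a(\pm m_x)|_1\le4^{\ell J}$. Each of $K_g$ and $Z_g$ is a sum of at most $2^n$ products of $n$ such polynomials. Its norm is therefore at most $2^{n+D/2}\le2^D$. The polynomials in (2) are sums of squares of degree at most $D$. Their sum has the same form as $Z_g$, so $L$ maps it to at most $2^{D+1}$. ∎

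**Lemma 2 (Rescaling).** Suppose a new point is active with probability at least $\delta$, and let $\beta\in(0,1)$. From $G_1=O\big(d^2(d^2+\log(1/\beta))/\delta\big)$ clients, the server can compute a well-scaled pair in polynomial time, with probability at least $1-\beta$.

*Proof.* We use Theorem 1.5 of Diakonikolas et al. (2023), with accuracy $1/2$. Given a finite set $X\subset\mathbb R^d\setminus\{0\}$, their randomized polynomial-time algorithm returns, with high probability, one of two objects:

- an invertible $A$ such that the average over $X$ of $(Ax)(Ax)^{\mathsf T}/\|Ax\|_2^2$ has all eigenvalues at least $1/(2d)$; or
- a proper subspace $V$ with $|X\cap V|>|X|\dim(V)/d$.

Both outcomes can be checked, so repetition makes failure as unlikely as needed. Repeated points can be rescaled to be distinct.

Apply this to the active sample $X$, and recurse into any subspace returned. We obtain a subspace $V$ of dimension $d'\ge1$ with $|X\cap V|\ge|X|d'/d$. We also obtain an isomorphism $A:V\to\mathbb R^{d'}\subseteq\mathbb R^d$ with eigenvalue bound $1/(2d')$ on $X\cap V$. Almost surely $V\not\subseteq (w^*)^\perp$. Hence there is a unit vector $\hat w\in\mathbb R^{d'}$ for which $\langle\hat w,Ax\rangle$ is a positive multiple of $\langle w^*,x\rangle$ on $V$.

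The ratio $\langle\hat w,Ax\rangle^2/\|Ax\|_2^2$ lies in $[0,1]$ and has mean at least $1/(2d')$ on $X\cap V$. It is therefore at least $1/(4d')$ on a $1/(4d')$ fraction of $X\cap V$. So at least a $1/(4d)$ fraction of $X$ lies in
$$H=\{x\in V:4d\langle\hat w,Ax\rangle^2\ge\|Ax\|_2^2\}.$$

Each such set is the intersection of two sets defined by quadratic inequalities. The family of all of them thus has VC dimension $O(d^2)$. With probability at least $1-\beta$, the algorithm succeeds, $|X|\ge\delta G_1/2$, and empirical frequencies in this family are accurate to within $1/(8d)$. A new point is then active and in $H$ with probability at least $\delta/(8d)$. For such a point, $\|Ax\|_1\le\sqrt d\|Ax\|_2$ gives $|m_x(\hat w)|\ge1/(2d)$. ∎

**Lemma 3 (The Server's Problem).** Let $\lambda\ge0$, $0<\sigma\le1$, $\lambda+\sigma\le2$ and $\tau=\sigma z_0/100$. Suppose $|\hat K-K|_1,|\hat Z-Z|_1\le\tau$.

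1. Every solution of (4) satisfies $L[Z]\ge z_0/3$ and $L[K]\le(\lambda+2\sigma)L[Z]$.
2. Suppose some unit vector $\hat w$ has $Z(\hat w)\ge z_0$ and $K(\hat w)\le\lambda Z(\hat w)$. Then a solution can be found in time polynomial in $N$, $\log(1/\tau)$ and the bit length of the input.

*Proof.* Since $|L[f]|\le2|f|_1$, we have $L[Z]\ge z_0/2-2\tau\ge z_0/3$. Likewise,
$$L[K]\le(\lambda+\sigma)L[Z]+6\tau\le(\lambda+2\sigma)L[Z].$$

For part 2, evaluation at $\hat w$ is a pseudo-expectation whose moments are bounded by one. It satisfies the last two constraints of (4) with slack at least $\tau$, because $\sigma z_0-3\tau\ge\tau$. Add to it $2^{-D-3}\tau$ times expectation under the uniform distribution on $[-1,1]^d$. The slack remains at least $\tau/2$, and the moments remain below $3/2$.

The moment matrix of that uniform distribution is rational and positive definite, with entries of size polynomial in $N$. Its least eigenvalue is therefore at least $2^{-\operatorname{poly}(N)}$. So the feasible set is bounded and contains a ball of radius $\tau2^{-\operatorname{poly}(N)}$. Positive semidefiniteness has an exact polynomial-time separation oracle. The ellipsoid method therefore finds a feasible point in the stated time (Grötschel et al., 1988). ∎

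## Appendix B: Proofs of the Results

### B.1 Proof of Proposition 1

A wrongly labeled point has $y\langle w^*,x\rangle\le0$. Moving it into the stated set costs at least $\kappa$ if its label changes, and at least $\gamma$ otherwise. Each point carries mass $1/n$, which gives the first claim. Correcting $k$ labels costs $\kappa k/n$, which gives the second. The pooled case is the same with mass $1/(nG)$. ∎

### B.2 Proof of Proposition 2

Let $x=1$ with probability $1/(4n)$ and $x=1/(8n)$ otherwise, and let $w^*=1$. Each client flips the label of its first point equal to $1$, if there is one. Then
$$\mathbb E\sum_iy_ix_i\le\tfrac14-2(1-e^{-1/4})+\tfrac18<0.$$
So the pooled mean $\bar z$ of $yx$ is negative with probability tending to one.

Each ball contains its center. The FDR-SVM objective is therefore at least the empirical hinge risk, which is at least $1-w\bar z$. This exceeds one for every $w>0$, whereas the objective equals one at $w=0$. ∎

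### B.3 Proof of Theorem 1

*Part 1.* Put $s=2k+1$. For a halfspace $h$, let $E_h$ be the event that $h\ne h^*$ on at least $s$ points of a client. If $h$ respects all the budgets, then $E_h$ occurs at none of the $G$ clients.

These events induce at most $(2nG)^{O(d)}$ patterns on $2G$ clients. The double-sampling bound of Blumer et al. (1989) states that, for $\alpha G\ge8$, some event of probability above $\alpha$ is missed with probability at most $2\cdot2^{-\alpha G/2}$ times this pattern count. Thus, with probability at least $0.99$, all such $h$ satisfy $\Pr(E_h)\le Cv$ for an absolute constant $C$.

Let $p=\mathbb P_g(h\ne h^*)$.

- If $p\le2s/n$, take $s$ disjoint groups of $\lfloor n/s\rfloor\ge n/(2s)$ points. Each group contains a disagreement with probability at least $pn/(4s)$. Hence $\Pr(E_h\mid\mathbb P_g)\ge(pn/4s)^s$.
- If $p>2s/n$, Chebyshev's inequality gives $\Pr(E_h\mid\mathbb P_g)\ge1-4/(np)\ge1/3$.

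Jensen's inequality now yields $\mathbb Ep\le(4s/n)(Cv)^{1/s}+3Cv$.

*Parts 2 and 3.* Put mass $\rho$ on the coordinate vector $e_2$ and the remaining mass on $e_1$. Let $w^*=e_1\pm e_2$ with a uniformly random sign. The adversary can *conceal* $j$ copies of $e_2$ by labeling the first $\lfloor j/2\rfloor$ positive and the rest negative. This costs at most $\lceil j/2\rceil$ flips for either sign. It does so whenever the budget permits, and otherwise leaves the labels correct. If all copies are concealed with probability at least $1/2$, every learner has expected error at least $\rho/4$.

For local budgets, take $\rho=\frac{s}{en}(2G)^{-1/s}$. Some client has $s$ or more copies with probability at most $G(en\rho/s)^s=1/2$. Also, $\rho/4\ge\frac k{8n}G^{-1/s}$. If $n\le2k$, take $\rho=1$. Concealment then always succeeds, and the error is $1/2$.

For a pooled budget, take $\rho=k/n$. By Markov's inequality, there are at most $2kG$ copies with probability at least $1/2$. ∎

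### B.4 Proof of Proposition 3

Let $\mathcal F$ consist of $\mathbb U_g$, the contexts $c_1,\dots,c_{t-1}$ and their coins. Given $\mathcal F$, every further point is processed independently by the same randomized rule. For a distribution $\mu$, define
$$B_\mu=\mathbb E_{x\sim\mu}\,a(-h^*(x)m_x),\qquad Q_\mu=\mathbb E_{x\sim\mu}\,q(m_x).$$
These expectations include the coins of $x$ and hold $\mathcal F$ fixed. Both polynomials are sums of squares. Write $B$ and $Q$ for the case $\mu=\mathbb U_g$.

Given $\mathbb U_g$, the contexts are independent of $\mathbb P_g$. Thus (1) implies
$$\mathbb E[B_{\mathbb P_g}\mid\mathcal F]=B,\qquad \mathbb E[Q_{\mathbb P_g}\mid\mathcal F]=Q.$$
It follows that $Z=\mathbb E[Q^n]$. Put $W=\mathbb E[BQ^{n-1}]$. Averaging (2) over the point and its context gives the two stated probabilities.

By Assumption 1, one term of $K_g$ has $u_i=h^*(x_i)$ for all $i$, and all other terms are squares. Given $\mathcal F$ and $\mathbb P_g$, the client's points are i.i.d. Therefore
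$$K-\mathbb E[B_{\mathbb P_g}^n]\succeq0.\tag{5}$$
Now use the identity
$$X^n-nXY^{n-1}+(n-1)Y^n=(X-Y)^2\sum_{j=0}^{n-2}(j+1)X^{n-2-j}Y^j$$
with $X=B_{\mathbb P_g}$ and $Y=\delta Q$. The right side is a sum of squares of degree at most $D$. Taking expectations and adding (5) gives
$$K-n\delta^{n-1}W+(n-1)\delta^nZ\succeq0.$$
Applying $L$ completes the proof. ∎

### B.5 Proof of Proposition 4

Evaluate every polynomial at $\hat w$. Let $\|\cdot\|_n$ denote the $L^n$ norm over the randomness in $\mathcal F$, so that $Z=\|Q\|_n^n$. Since $2\theta\le1/(2d)$ and the pair is well scaled,
$$\|Q\|_n\ge\mathbb EQ\ge\frac\delta{8d}\,q(2\theta).$$
By Lemma 1, this gives $Z\ge z_0$ and $q(\theta)\le4^{-\ell}\|Q\|_n/\delta$.

We have $h^*(x)m_x=|m_x|\le1$. Lemma 1 therefore gives $B\le9^{-\ell}Q+q(\theta)$, and hence
$$\|B\|_n\le\frac{2\cdot4^{-\ell}}\delta\,\|Q\|_n.\tag{6}$$

Put $\Delta=n-2k\ge1$. Every $u$ in (3) agrees with the correct labels on some set $I$ of $\Delta$ indices. Summing freely over the other coordinates gives
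$$K_g\le\sum_{|I|=\Delta}\ \prod_{i\in I}a(-h^*(x_i)m_{x_i})\prod_{i\notin I}q(m_{x_i}).$$
The right side does not involve the recorded labels. Take expectations, and then use $\mathbb P_g\le\Lambda\mathbb U_g$, Hölder's inequality and (6):
$$K\le(2\Lambda)^n\,\mathbb E[B^\Delta Q^{n-\Delta}]\le(2\Lambda)^n\Big(\frac2\delta\Big)^\Delta4^{-\ell\Delta}Z.$$
The choice of $\ell$ ensures $4^{-\ell\Delta}\le(\delta/2\Lambda)^{2n}$. Hence $K\le(\delta/\Lambda)^nZ\le\delta^nZ$. ∎

### B.6 Proof of Theorem 2

*Part 1.* Put $\beta=\delta/(2T)$ and $\tau=\sigma z_0/100$. Choose $G_1$ as in Lemma 2, and let
$$G_2=O\big((2^DN/\tau)^2\log(N/\beta)\big).$$
Every iteration uses new clients and new contexts. Conditional on the past, Lemma 1 and Hoeffding's inequality give $|\hat K-K|_1,|\hat Z-Z|_1\le\tau$ with probability at least $1-\beta$. This remains true after rounding the coefficients to accuracy $\tau/(2N)$, which keeps bit lengths from growing across stages.

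With probability at least $1-\delta$, all these estimates are accurate and Lemma 2 succeeds whenever its hypothesis holds. Work on this event. At every completed stage, Lemma 3 gives $L[Z]\ge z_0/3$ and $L[K]\le3\delta^nL[Z]$. Proposition 3 then gives
$$L[W]\le\frac{n+2}n\,\delta L[Z]\le2\delta L[Z].$$
A point is labeled by at most one stage. The total probability that some stage labels it wrongly is thus at most $2\delta$.

Each completed stage labels a new point with probability at least $2^{-D-1}z_0/3$. So fewer than $T$ stages are completed, and the algorithm stops in step 2 or step 4. At that moment, a new point is active with probability less than $\delta$. Otherwise Lemma 2, Proposition 4 and Lemma 3 would have completed the stage. Adding the wrong labels, the remaining active points and the failure event, the expected error is at most $4\delta\le\epsilon$.

Each of $N$, $T$, $1/\tau$, $G_1$ and $G_2$ is at most $d^{O(D)}$, since $J=O(\log d)$ and $n\log_2(1/\delta)\le D$. A client needs at most $nT$ reference points and $O(nT^2)$ evaluations of (2). All resources are therefore $d^{O(D)}$. After the reduction to $n\le3k$, we have $n^2/(n-2k)=O(\nu)$. Thus $D=O(\nu\log d\,\log(\Lambda/\epsilon))$, which gives the stated bound.

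*Part 2.* Choose $m=O((d/\epsilon)\log(1/\epsilon))$ large enough for the following to hold with probability at least $0.95$: every halfspace that agrees with $h^*$ on $m$ independent points from $\bar{\mathbb P}$ has error at most $\epsilon$ (Blumer et al., 1989).

Run part 1 with target error $1/(20m)$. Use the cascade to label one point from each of $m$ new clients. All $m$ labels $\tilde y_j$ are correct with probability at least $0.95$. In that case the linear system $\tilde y_j\langle w,x_j\rangle\ge1$ is feasible, because a multiple of $w^*$ satisfies it. Return any solution. ∎

### B.7 Proof of Theorem 3

Here $\mathbb U_g=\mathbb P_g$, and clients use all $n$ examples. Run Algorithm 1 with $\ell=\lceil\log_2(2/\delta)\rceil$, $\lambda=\eta+\delta$, $\sigma=\delta$ and
$$K_g=\frac1n\sum_{i=1}^na(-y_im_{x_i})\prod_{j\ne i}q(m_{x_j}).$$
Lemmas 1–3 remain valid. So do the probability formulas of Proposition 3, the bound $Z(\hat w)\ge z_0$ and inequality (6), none of which involves the recorded labels. Since $\mathbb U_g=\mathbb P_g$,
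$$Z=\mathbb E\prod_jq(m_{x_j}),\qquad W=\mathbb E\,\frac1n\sum_ia(-h^*(x_i)m_{x_i})\prod_{j\ne i}q(m_{x_j}).$$

Let $f_i=\mathbf 1\{y_i\ne h^*(x_i)\}$. For either sign, the polynomial
$$f_i\,q(m_{x_i})\pm\big(a(-y_im_{x_i})-a(-h^*(x_i)m_{x_i})\big)$$
is zero or twice a square. Multiply it by $\prod_{j\ne i}q(m_{x_j})$, average over $i$ and take expectations. Given $\mathbb P_g$ and the features, the labels are independent of the contexts and coins. Assumption 3 therefore yields
$$\eta Z\pm(K-W)\succeq0.\tag{7}$$

For a well-scaled pair, (6) and Hölder's inequality give $W(\hat w)\le\delta Z(\hat w)$. By (7), $K(\hat w)\le\lambda Z(\hat w)$, so Lemma 3 finds a solution. For any solution, Lemma 3 and (7) give
$$L[W]\le L[K]+\eta L[Z]\le(2\eta+3\delta)L[Z].$$
The argument of Appendix B.6 now bounds the expected error by $2\eta+5\delta=2\eta+\epsilon$. The resource bound follows from $D=O(n\log d\,\log(1/\epsilon))$. ∎

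### B.8 Proof of Theorem 4

Put $r=\lfloor\log d/\log(e\sqrt k)\rfloor$ and $s=\lfloor r\sqrt k\rfloor$. For sufficiently small $c$, we have $r\ge40\sqrt k$, $n\le s/4$ and $M\le2^{s/8}$.

Let $\xi$ be uniform on $\{\pm1\}^s$. The feature vector lists all multilinear monomials in $\xi$ of degree at most $r$, padded with zeros. There are at most $(es/r)^r\le d$ such monomials.

For $S\subseteq[s]$, let $\chi_S=\prod_{i\in S}\xi_i$ and $t_S=\sum_{i\in S}\xi_i$. The sum $t_S$ takes at most $r+1$ values in $[-r,r]$, and $\chi_S$ alternates along them. Take a polynomial in $t_S$ with simple roots at the midpoints between these values, and choose its sign to match $\chi_S$ there. It has degree at most $r$ and never vanishes on the cube. Its sign is thus a halfspace $h_S$ in our features. By Hoeffding's inequality,
$$\rho:=\Pr(h_S\ne\chi_S)\le2e^{-r^2/(2s)}\le2e^{-r/(2\sqrt k)}<0.01.$$

Let the target be $h_S$. A client records the values of $\chi_S$ if they differ from those of $h_S$ in at most $k$ places, and records the values of $h_S$ otherwise. Assumption 1 holds. The second case has probability at most
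$$\binom n{k+1}\rho^{k+1}\le(8e\rho)^{k+1}\le e^{-s/4}.$$
A client's record is therefore within total variation distance $e^{-s/4}$ of one labeled entirely by $\chi_S$.

Let $\mathcal D_0$ be the law of a record with independent uniform labels. A record labeled by $\chi_S$ has density
$$1+\varphi_S=\prod_{i=1}^n\big(1+y_i\chi_S(\xi^{(i)})\big)$$
with respect to $\mathcal D_0$. The functions $\varphi_S$ are mutually orthogonal and have squared norm $2^n-1$. By Bessel's inequality, every query $f$ satisfies $\sum_S\langle f,\varphi_S\rangle^2\le2^n$.

Since $2e^{-s/4}\le2^{-s/8}/2$, the true mean of $f$ differs from $\mathbb E_{\mathcal D_0}f$ by more than $2^{-s/8}$ only if $|\langle f,\varphi_S\rangle|>2^{-s/8}/2$. This happens for at most $4\cdot2^{n+s/4}\le4\cdot2^{s/2}$ sets $S$.

Let the oracle answer $\mathbb E_{\mathcal D_0}f$ whenever that answer is allowed. Fix the learner's randomness, including its unlabeled draws, and consider the run in which every answer is of this form. This run is the actual run for all but a $4M2^{-s/2}\le4\cdot2^{-3s/8}$ fraction of the sets $S$, and its output does not depend on $S$.

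Let $h\in[-1,1]$ be the mean prediction of that output. Parseval's identity shows that the average of $|\mathbb E[h\chi_S]|$ over $S$ is at most $2^{-s/2}$. The learner's expected error, averaged over $S$, is therefore at least
$$\tfrac12-2^{-s/2}-0.01-4\cdot2^{-3s/8}\ge0.4.$$
Some $S$ attains this bound. ∎
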